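# The Exact Imbalance Threshold in Subnetwork Zero-Sum Games with Switching Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected subgradient algorithm of Lou, Hong, Xie, Shi and Johansson for zero-sum games between two subnetworks. We ask how much weight imbalance it tolerates when the subnetworks have different weights and the stepsizes do not correct them exactly. To each finite library of switching graphs and stepsize multipliers we attach an explicit index $d$. Let $\kappa$ be the ratio of coupling to strong convexity in the local objectives. If $\kappa d<1$, the algorithm forgets its initial condition under every switching sequence. If $\kappa d>1$, then, apart from one degenerate type of library, it can be made to follow any smooth flow on a ball. Two sharp constants follow. With homogeneous stepsizes, aperiodic switching can lower the threshold of periodic switching by a factor of at most two. Imbalance-correcting stepsizes tolerate relative errors up to $1/\kappa$, even if the errors vary arbitrarily in time.

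## I. Introduction

In a subnetwork zero-sum game, one group of agents minimizes a convex-concave function and another group maximizes it, while each agent knows only one summand. Continuous-time dynamics for this problem were proposed in [2], a subgradient algorithm for switching graphs in [1], and no-regret methods in [3].

A central issue in [1] is weight imbalance. Homogeneous stepsizes find a Nash equilibrium on balanced graphs. On unbalanced graphs, stepsizes inversely proportional to the agents' weights do so. Uncorrected imbalance is analyzed only for *completely identical* subnetworks, which have the same objectives and the same matrices. There the algorithm still converges on a fixed graph, although to the saddle point of a reweighted function [1, Thm. 4.2]. If the agents share a saddle point, it reaches that point under arbitrary switching [1, Thm. 4.3].

Later work removes the imbalance or assumes that it is harmless. The protocol of [6] restores exact averaging over time-varying row-stochastic graphs, for minimization. The competing networks of [4] use doubly stochastic matrices. Those of [5] may be unbalanced, but the graphs are fixed and the Perron-weighted gradient map is assumed to be strongly monotone. Approximate convergence in games close to zero-sum is studied in [8].

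Opposing teams have no reason to share a communication pattern. When their weights differ, they reweight the objective differently, and the game they actually play is no longer zero-sum. We therefore ask: *how much imbalance can a given network carry before the algorithm becomes unstable, and what happens beyond that point?* To our knowledge this threshold has not been determined, even for fixed graphs. Our contributions are as follows.

- We give a stability condition $\kappa d<1$ for arbitrary uniformly jointly strongly connected networks. It allows heterogeneous stepsizes, constraints and nonsmooth objectives.
- We prove that the condition is sharp for every nondegenerate switching library, not merely for a worst-case network. Arbitrary dynamics appear immediately above the threshold.
- We derive a closed formula for $d$ under homogeneous stepsizes, the exact worst-case gap between periodic and aperiodic switching, and the exact error tolerance of the stepsize design in [1].

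For fixed graphs, the sufficient condition is an instance of Rosen's diagonal strict concavity [7]. For time-varying stepsize multipliers that approach does not reach the threshold, and we use a nonquadratic Lyapunov function. Our argument is related to the convex-hull stability criterion for planar positive switched systems [9]. Placing a prescribed flow on an attracting invariant set is an idea of Smale [10], applied to learning in matrix games in [11]. Here the embedding must work arbitrarily close to the threshold of a prescribed network. Under switching, we achieve this by building into the game a clock that reads the switching signal.

Section II contains preliminaries and Section III formulates the problem. Section IV states the results, Section V proves them, Section VI gives examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $P_X$ is the projection onto $X$, and $\mathbf 1$ is the all-ones vector. We write $z=(x,y)$.

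## II. Preliminaries

### A. Switching Graphs

A sequence of $n\times n$ row-stochastic matrices $A(k)$ is *uniformly jointly strongly connected* (UJSC) if its diagonal entries are positive, its positive entries are at least some $\eta>0$, and the graphs of any $T_0$ consecutive matrices have a strongly connected union.

**Lemma 2.1** ([12]; see [1, Lemma 5.5]). *For a UJSC sequence there are stochastic vectors $\phi(l)$ and constants $C_0,\eta_0>0$, $\varrho\in(0,1)$ such that $\phi_j(l)\ge\eta_0$ and*
$$\big|[A(k)\cdots A(l)]_{ij}-\phi_j(l)\big|\le C_0\varrho^{k-l},\qquad k\ge l.$$
*The constants depend only on $n,\eta,T_0$.*

It follows that $\phi(k+1)^\top A(k)=\phi(k)^\top$. For a fixed graph, $\phi(k)$ is the Perron vector.

### B. Convex-Concave Functions

Let $X\subset\mathbb R^{m_1}$ and $Y\subset\mathbb R^{m_2}$ be compact and convex. For a continuous function $F$ on $X\times Y$, put
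$$D_F(z,\tilde z)=F(x,y)-F(\tilde x,y)-F(x,\tilde y)+F(\tilde x,\tilde y).$$
We write $F\in\mathcal C(m,L)$ if $F$ is $m$-strongly convex in $x$, $m$-strongly concave in $y$, and
$$|D_F(z,\tilde z)|\le L|x-\tilde x||y-\tilde y|.$$
For smooth $F$, the last condition follows from $\|\nabla^2_{xy}F\|\le L$. Smoothness is not required in general.

Adding two strong subgradient inequalities gives
$$\begin{aligned}
\langle \mathsf g-\tilde{\mathsf g},x-\tilde x\rangle&\ge D_F(z,\tilde z)+m|x-\tilde x|^2, && \mathsf g\in\partial_xF(z),\ \tilde{\mathsf g}\in\partial_xF(\tilde z),\\
\langle \mathsf g-\tilde{\mathsf g},y-\tilde y\rangle&\le D_F(z,\tilde z)-m|y-\tilde y|^2, && \mathsf g\in\partial_yF(z),\ \tilde{\mathsf g}\in\partial_yF(\tilde z).
\end{aligned}\tag{1}$$

## III. Distributed Nash Equilibrium Computation

Subnetwork $\Xi_1$ has $n_1$ agents and minimizes $U=\sum_if_i$ over $X$. Subnetwork $\Xi_2$ has $n_2$ agents and maximizes the same function $U=\sum_jg_j$ over $Y$. The algorithm of [1] is
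$$\begin{aligned}
x_i(k+1)&=P_X\big(\hat x_i(k)-\alpha_{i,k}\mathsf g_{1i}(k)\big), & \mathsf g_{1i}(k)&\in\partial_xf_i\big(\hat x_i(k),y_i^{\bowtie}(k)\big),\\
y_j(k+1)&=P_Y\big(\hat y_j(k)+\beta_{j,k}\mathsf g_{2j}(k)\big), & \mathsf g_{2j}(k)&\in\partial_yg_j\big(x_j^{\bowtie}(k),\hat y_j(k)\big).
\end{aligned}\tag{2}$$
Here $\hat x_i(k)=\sum_{i'}[A_1(k)]_{ii'}x_{i'}(k)$, and $\hat y_j(k)$ is formed with $A_2(k)$. The points $y_i^{\bowtie}(k)$ and $x_j^{\bowtie}(k)$ are convex combinations of the states last received from the other subnetwork. Initial states lie in $X$ and $Y$, so only the objectives on $X\times Y$ matter.

**A1** *(Objectives).* The functions $F_i=n_1f_i$ and $G_j=n_2g_j$ belong to $\mathcal C(m,\kappa m)$ for some $m>0$, and the subgradients in (2) are bounded. We say that the game has *coupling ratio at most $\kappa$*.

**A2** *(Connectivity).* Both matrix sequences are UJSC. Each agent hears from the other subnetwork at time $0$ and at least once in every $T_{\bowtie}$ steps.

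**A3** *(Stepsizes).* $\alpha_{i,k}=h^1_i(k)\gamma_k$ and $\beta_{j,k}=h^2_j(k)\gamma_k$, where the multipliers lie in a compact subset of $(0,\infty)$. The sequence $\gamma_k>0$ is nonincreasing, $\gamma_k\to0$, and $\sum_k\gamma_k=\infty$.

These assumptions hold throughout. The stepsizes are *homogeneous* if all multipliers equal one. We put $t_k=\sum_{k'<k}\gamma_{k'}$. A *network* $\Xi$ means the sequence of matrices and multipliers; the cross links are arbitrary subject to A2.

**Definition 3.1.** A network is *stable* for a game if any two runs of (2) satisfy $x_i(k)-\tilde x_i(k)\to0$ and $y_j(k)-\tilde y_j(k)\to0$ for all $i,j$.

The vector $\mathbf F=(F_1,\dots,F_{n_1},G_1,\dots,G_{n_2})$ takes values in a subspace $\mathcal B$, which we call the *pattern* of the game. We treat two patterns at once.

- In the *general* pattern, $\mathcal B$ consists of the vectors whose two blocks have equal means.
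- In the *paired* pattern, $n_1=n_2$ and the two blocks are equal, that is, $f_i=g_i$.

Fix a pattern and let $\mathcal B_1=\{b\in\mathcal B:\|b\|_\infty\le1\}$.

The *effective weights* $w(k)=(\mu(k),\nu(k))$ are
$$\mu_i(k)=\phi^1_i(k+1)h^1_i(k)/n_1,\qquad \nu_j(k)=\phi^2_j(k+1)h^2_j(k)/n_2,$$
where $\phi^\ell$ is given by Lemma 2.1 for $A_\ell$. In the *weighted game* of $w=(\mu,\nu)$, $\Xi_1$ minimizes $\sum_i\mu_iF_i$ and $\Xi_2$ maximizes $\sum_j\nu_jG_j$. For $b\in\mathcal B$, let $\mu$ act on the first block and $\nu$ on the second, and set
$$\pi(w,b)=(\mu\cdot\mathbf 1,\ \nu\cdot\mathbf 1,\ \mu\cdot b,\ -\nu\cdot b).$$

**Definition 3.2.** For a compact set $K$ of positive weight pairs, let $Z(K)$ be the convex hull of $\{\pi(w,b):w\in K,\ b\in\mathcal B_1\}$. The *imbalance index* of $K$ is
$$d(K)=\max\Big\{\sqrt{\tfrac{uv}{pq}}:\ (p,q,u,v)\in Z(K),\ u,v\ge0\Big\}.$$

For a network $\Xi$, let $K(\Xi)$ be the set of limit points of the averages of $w(k)$ over windows, located anywhere, whose lengths tend to infinity. We write $d(\Xi)=d(K(\Xi))$. For a fixed or periodic network, $K(\Xi)$ is a single point.

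We describe classes of switching networks by libraries.

- A *letter* consists of two row-stochastic matrices with positive diagonals and two positive multiplier vectors.
- A *word* is a finite string of letters in which the graphs of each subnetwork have a strongly connected union.
- A *library* $\mathcal F$ is a finite set of words. Finite concatenations of its words are *blocks*, and infinite concatenations are the networks it *generates*.

Let $w_\omega$ be the mean of $w(k)$ over one period of the network that repeats the block $\omega$. Let $K(\mathcal F)$ be the closure of the set of all $w_\omega$, and write $d(\mathcal F)=d(K(\mathcal F))$.

The library is *degenerate* if $K(\mathcal F)$ has more than one point, but $\mu$ and $\nu$ both have constant direction on it. Switching then changes only the overall speeds of the two teams. A library with one word, or with homogeneous stepsizes, is never degenerate.

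## IV. Main Results

### A. Below the Threshold

**Theorem 4.1.** *Suppose the game has coupling ratio at most $\kappa$, and $\kappa\,d(\Xi)<1$. Then:*

*(i) $\Xi$ is stable for the game.*

*(ii) If $z^\circ$ is a Nash equilibrium of the weighted game for every $w\in K(\Xi)$, then $x_i(k)\to x^\circ$ and $y_j(k)\to y^\circ$ in every run.*

The proof is in Section V.B.

**Remark 4.1.** Every weighted game has an equilibrium [7]. Hence (ii) gives convergence on fixed and periodic networks. It also shows that a saddle point shared by all agents is reached under arbitrary switching.

The index vanishes for homogeneous stepsizes on balanced graphs, and for the stepsizes $h^\ell_i(k)=1/\phi^\ell_i(k+1)$ of [1, Thm. 4.4]. It also vanishes for identical subnetworks in the paired pattern. Thus the convergence results of [1] concern the case $d=0$, where they hold under weaker convexity assumptions than A1.

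### B. Above the Threshold

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. Let $V$ be any smooth vector field with $\langle V(\zeta),\zeta\rangle<0$ for $|\zeta|=1$, and let $\Psi_t$ be its forward flow on $\mathbb B$.

**Theorem 4.2.** *Let $\mathcal F$ be nondegenerate with $\kappa\,d(\mathcal F)>1$, and let $T,\varepsilon>0$. There exist a smooth game of the given pattern with coupling ratio at most $\kappa$, linear maps $\Lambda_1,\Lambda_2$ sending $X,Y$ onto $\mathbb B$, and constants $\vartheta,\gamma_*>0$ with the following property.*

*For every sequence $\{\gamma_k\}$ in A3, $\mathcal F$ generates a network on which every run satisfies*
$$\big|\Lambda_1x_i(k)-\Psi_{\vartheta(t_k-t_l)}(\Lambda_1x_1(l))\big|\le\varepsilon,\qquad
\big|\Lambda_2y_j(k)-\Psi_{\vartheta(t_k-t_l)}(\Lambda_1x_1(l))\big|\le\varepsilon\tag{3}$$
*for all $i,j$, all sufficiently large $l$, and all $k$ with $0\le\vartheta(t_k-t_l)\le T$. Moreover:*

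*(i) If $\gamma_0\le\gamma_*$, then for each $\zeta\in\mathbb B$ some run with $\Lambda_1x_1(0)=\zeta$ satisfies (3) for all $l\ge0$.*

*(ii) If $K(\mathcal F)$ is a single point, then $m_1=m_2=n$, the network is periodic, and one game serves for all $T$ and $\varepsilon$. If also $V(0)=0$, the origin is a saddle point of every local objective.*

The proof is in Section V.C. In case (ii), every run is an asymptotic pseudotrajectory of the prescribed flow in the sense of [13]. The function $U$ is nevertheless strongly convex-concave and has a unique saddle point.

**Theorem 4.3.** *Fix a nondegenerate library $\mathcal F$ and a sequence $\{\gamma_k\}$. Consider the values of $\kappa$ for which every network generated by $\mathcal F$ is stable for every game of coupling ratio at most $\kappa$. Their supremum is exactly*
$$\kappa^*(\mathcal F)=1/d(\mathcal F).$$
*If $K(\mathcal F)$ is a single point and $\kappa>\kappa^*(\mathcal F)$, there is a game with scalar strategies and a common saddle point that some run fails to reach.*

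The proof is in Section V.D.

### C. Homogeneous and Inexact Stepsizes

For homogeneous stepsizes, rescale $\mu$ and $\nu$ to stochastic vectors, which does not change $d$. For $c>0$ define
$$N_c(w)=\begin{cases}
\frac12\min\limits_{\theta\in\mathbb R}\Big(\big\|c\mu-\frac{\theta}{n_1}\mathbf 1\big\|_1+\big\|\frac{\nu}{c}-\frac{\theta}{n_2}\mathbf 1\big\|_1\Big)&\text{(general pattern)},\\[6pt]
\frac12\big\|c\mu-\frac{\nu}{c}\big\|_1&\text{(paired pattern)}.
\end{cases}$$
Let $d_{\rm per}(\mathcal F)=\sup_\omega d(\{w_\omega\})$. By Theorem 4.3, $1/d_{\rm per}$ is the threshold when only periodic switching is allowed.

**Theorem 4.4.** *For a library with homogeneous stepsizes,*
$$d(\mathcal F)=\inf_{c>0}\ \max_{w\in K(\mathcal F)}N_c(w),\qquad d_{\rm per}(\mathcal F)\le d(\mathcal F)\le2\,d_{\rm per}(\mathcal F).$$
*The factor $2$ is best possible in both patterns.*

The next result quantifies how accurately the agents must know the weights used in [1, Thm. 4.4].

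**Theorem 4.5.** *Let $0<\epsilon<1$. If $|\phi^\ell_i(k+1)h^\ell_i(k)-1|\le\epsilon$ for all $i,\ell$ and all large $k$, then $d(\Xi)\le\epsilon$. Equality holds for a fixed network with $n_1=n_2=2$. Hence relative errors below $1/\kappa$ always preserve stability, and this bound cannot be increased.*

Both theorems are proved in Section V.E.

**Remark 4.2.** A fixed weighted sum of the two squared errors does not yield Theorem 4.5. With weights $c$ and $1/c$, take $b=\pm\mathbf 1$ and $(p,q)=(1\pm\epsilon,1\mp\epsilon)$ in (4) below. Decrease of the sum requires $\kappa|cp-q/c|<2\sqrt{pq}$ in each case, which forces $\kappa\epsilon<\sqrt{1-\epsilon^2}$.

## V. Proofs

### A. Supporting Lemmas

**Lemma 5.1.** *Let $\Xi$ be generated by $\mathcal F$.*

*(i) If $\Xi$ repeats a block $\omega$ throughout an interval $I$ of steps, then*
$$\Big|\sum_{k\in I}(w(k)-w_\omega)\Big|\le C_\omega,\qquad \Big|\sum_{k\in I}\gamma_k(w(k)-w_\omega)\Big|\le C_\omega\gamma_{\min I}.$$

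*(ii) $K(\Xi)\subseteq K(\mathcal F)$, and $K(\mathcal F)$ is convex.*

*Proof:* The constants in Lemma 2.1 are common to all networks generated by $\mathcal F$. If two such networks use the same letters at times $k,\dots,k+j$, their weights at time $k$ differ by $O(\varrho^j)$. So on any interval where their letters agree, the differences have bounded sum.

Comparison with the network that repeats $\omega$ gives the first bound in (i). Summation by parts gives the second.

For (ii), trim a window of length $N$ to a block $\omega$. The same comparison puts the window average within $O(1/N)$ of $w_\omega$. Convexity follows by applying (i) to many copies of one block followed by many copies of another. $\square$

Put $\bar x(k)=\sum_i\phi^1_i(k)x_i(k)$ and $\bar y(k)=\sum_j\phi^2_j(k)y_j(k)$. Let $e_k$ be the largest distance from $x_i(k),\hat x_i(k),x_j^{\bowtie}(k)$ to $\bar x(k)$, or from $y_j(k),\hat y_j(k),y_i^{\bowtie}(k)$ to $\bar y(k)$. A run *starts in agreement* if the initial states coincide within each subnetwork.

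**Lemma 5.2.** *Every run satisfies $|\bar z(k+1)-\bar z(k)|=O(\gamma_k)$ and $e_k\to0$. If it starts in agreement, then $\sup_ke_k=O(\gamma_0)$.*

*Proof:* Since $\hat x_i(k)\in X$, we have $x_i(k+1)=\hat x_i(k)+O(\gamma_k)$. Averaging with $\phi^1(k+1)$ gives the first claim. Unrolling the recursion and using Lemma 2.1 gives
$$\max_{i,i'}|x_i(k)-x_{i'}(k)|\le C\varrho^k\max_{i,i'}|x_i(0)-x_{i'}(0)|+C\sum_{k'<k}\varrho^{k-k'}\gamma_{k'}.$$
The same holds for $y$. Received states are less than $T_{\bowtie}$ steps old, so the remaining claims follow. $\square$

For $W\in\mathbb R_+^2$ and $\pi=(p,q,u,v)$, define
$$S(W,\pi)=\Big(-pW_1+\kappa u\sqrt{W_1W_2},\ -qW_2+\kappa v\sqrt{W_1W_2}\Big).\tag{4}$$

**Lemma 5.3.** *Suppose $\kappa\,d(K)<1$. There are $\lambda>0$ and a function $\mathcal L$ on $\mathbb R_+^2$, positively homogeneous of degree one, with the following properties. Away from the origin, $\mathcal L$ is smooth and positive, has positive partial derivatives, and satisfies*
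$$\langle\nabla\mathcal L(W),S(W,\pi)\rangle\le-\lambda\mathcal L(W)\qquad\text{for all }\pi\in Z(K).$$

*Proof:* For $t\in[0,1]$, the set $S_t=\{S((1-t,t),\pi):\pi\in Z(K)\}$ is compact and convex. It does not meet $\mathbb R^2_+$. For $t\in\{0,1\}$ this holds because $p,q>0$. For $0<t<1$, a common point would have $u,v>0$ and $\kappa^2uv\ge pq$, contradicting $\kappa d(K)<1$.

By strict separation and a small perturbation, there is $\chi\in(0,1)$ such that $(1-\chi,\chi)$ has negative inner product with every point of $S_t$. This condition is convex in $\chi$ and open in $t$. A partition of unity therefore gives a smooth choice $\chi(t)$ on $[0,1]$.

Put $Q=(1-t)(1-\chi)+t\chi>0$, and let $\psi$ be a primitive of $(2\chi-1)/Q$. Define
$$\mathcal L(W)=(W_1+W_2)e^{\psi(t)},\qquad t=\frac{W_2}{W_1+W_2}.$$
Direct differentiation gives
$$\nabla\mathcal L=e^\psi\big(1-t\psi',\ 1+(1-t)\psi'\big)=\frac{e^\psi}{Q}(1-\chi,\chi).$$
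Compactness and homogeneity now give $\lambda$. $\square$

The last lemma is an averaging result that allows active projections. Consider finitely many recursions
$$v_i(k+1)=P_D\Big(\sum_ja_{ij}(k)v_j(k)+\gamma_k\mathsf d_i(k)\Big),\qquad|\mathsf d_i(k)|\le M,$$
each with its own UJSC matrices and its own compact convex set $D$ containing its initial states. Let $\zeta(k)$ collect the averages $\sum_i\phi_i(k)v_i(k)$, and let $\bar{\mathsf d}(k)$ collect the averages $\sum_i\phi_i(k+1)\mathsf d_i(k)$.

**Lemma 5.4.** *Let $H_a$ be finitely many Lipschitz vector fields on the product of the sets $D$. Let $c_a(k)$ and $c_a^\circ(t)$ be scalars bounded by $M$. Suppose the solution of*
$$\dot\zeta^\circ=\sum_ac^\circ_a(t)H_a(\zeta^\circ),\qquad\zeta^\circ(t_l)=\zeta(l),$$
*stays in that product. Suppose that, for $0\le t_k-t_l\le T'$, a number $\Delta\le1$ bounds $\gamma_k$, the distances of the $v_i(k)$ from their averages, and*
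$$\Big|\bar{\mathsf d}(k)-\sum_ac_a(k)H_a(\zeta(k))\Big|,\qquad
\Big|\sum_{k'=l}^{k-1}\gamma_{k'}c_a(k')-\int_{t_l}^{t_k}c_a^\circ\Big|.$$
*Then $|\zeta(k)-\zeta^\circ(t_k)|\le C\sqrt\Delta$ for these $k$. The constant depends only on $T'$, $M$, the sets and the fields.*

*Proof:* Let $R_k$ be the sum, over all recursions, of the $\phi(k)$-weighted squared distances from the $v_i(k)$ to the corresponding component of $\zeta^\circ(t_k)$. Put $\eta_k=\zeta(k)-\zeta^\circ(t_k)$. Then $|\eta_k|^2\le R_k$, $R_l=O(\Delta)$ and $\eta_{k+1}-\eta_k=O(\gamma_k)$.

Nonexpansiveness of the projection, Jensen's inequality and $\phi(k+1)^\top A(k)=\phi(k)^\top$ give
$$R_{k+1}\le R_k+2\big\langle\gamma_k\bar{\mathsf d}(k)-\zeta^\circ(t_{k+1})+\zeta^\circ(t_k),\ \eta_k\big\rangle+C\gamma_k\Delta.$$
Put $\delta_a(k)=\gamma_kc_a(k)-\int_{t_k}^{t_{k+1}}c_a^\circ$. The Lipschitz property yields
$$R_{k+1}\le(1+C\gamma_k)R_k+2\sum_a\delta_a(k)\langle H_a(\zeta^\circ(t_k)),\eta_k\rangle+C\gamma_k\Delta.$$
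The partial sums of $\delta_a$ are at most $\Delta$ in absolute value. The inner products are bounded and have increments $O(\gamma_k)$. Summation by parts therefore bounds the accumulated middle terms by $C\Delta$. The discrete Gronwall inequality gives $R_k\le C\Delta$. $\square$

### B. Proof of Theorem 4.1

*Step 1: An inequality over windows.* For two runs, put
$$W_1(k)=\sum_i\phi^1_i(k)|x_i(k)-\tilde x_i(k)|^2,\qquad W_2(k)=\sum_j\phi^2_j(k)|y_j(k)-\tilde y_j(k)|^2.$$
Let $\epsilon_N$ be the supremum of the distances from $K(\Xi)$ of the averages of $w$ over windows of length $N$. By compactness, $\epsilon_N\to0$.

Fix $N$ and consider the window of steps $aN,\dots,(a+1)N-1$. Let $z$ and $\tilde z$ be the averages of the two runs at time $aN$. Write $r=|x-\tilde x|$ and $s=|y-\tilde y|$.

The mixed differences of the objectives at $(z,\tilde z)$ form a vector in $\mathcal B$. By A1 this vector equals $-\kappa m\,rs\,b$ for some $b\in\mathcal B_1$.

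By Lemma 5.2, every point at which a subgradient is evaluated in this window is within $o(1)$ of $z$ or $\tilde z$, respectively, as $a\to\infty$. The right sides of (1) are uniformly continuous. Hence nonexpansiveness, Jensen's inequality and (1) give, for $k$ in the window,
$$\begin{aligned}
W_1(k+1)&\le W_1(k)+2m\gamma_k\big(-(\mu(k)\cdot\mathbf 1)r^2+\kappa(\mu(k)\cdot b)rs+o(1)\big),\\
W_2(k+1)&\le W_2(k)+2m\gamma_k\big(-(\nu(k)\cdot\mathbf 1)s^2-\kappa(\nu(k)\cdot b)rs+o(1)\big).
\end{aligned}$$

Put $\Gamma_a=N\gamma_{aN}$ and $\delta_a=\Gamma_a-\Gamma_{a+1}$. Then $\sum_a\Gamma_a=\infty$ and $\sum_a\delta_a<\infty$. Sum the two inequalities over the window. Replace each $\gamma_k$ by $\gamma_{aN}$, and replace the average of $w$ by a nearest point of $K(\Xi)$. Since $W^a:=W(aN)=(r^2,s^2)+o(1)$, we obtain componentwise
$$W^{a+1}\le W^a+2m\Gamma_aS(W^a,\pi_a)+\big((C\epsilon_N+o(1))\Gamma_a+C\delta_a\big)\mathbf 1,\tag{5}$$
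where $\pi_a\in Z(K(\Xi))$ and $C$ does not depend on $N$.

*Step 2: Convergence.* Take $\mathcal L$ from Lemma 5.3 and write $\mathcal L_a=\mathcal L(W^a)$. The function $\mathcal L$ is increasing and Lipschitz, and its gradient is Lipschitz away from the origin. So (5) always gives $\mathcal L_{a+1}\le\mathcal L_a+C\Gamma_a$.

Fix $\varepsilon>0$. When $\mathcal L_a\ge\varepsilon$, Taylor expansion gives
$$\mathcal L_{a+1}\le\mathcal L_a+\big(-2m\lambda\varepsilon+C\epsilon_N+o(1)\big)\Gamma_a+C\delta_a.$$
Choose $N$ so that the bracket is at most $-m\lambda\varepsilon$ for large $a$. Then $\mathcal L_a<\varepsilon$ infinitely often. After any sufficiently late such index $a$, the sequence exceeds $\varepsilon$ by at most $C\Gamma_a+C\sum_{a'\ge a}\delta_{a'}$, which tends to zero.

Thus $\limsup_a\mathcal L_a\le\varepsilon$. By Lemma 5.2, $W(k)-W^a\to0$ within the windows. Since $\varepsilon$ is arbitrary, (i) follows.

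For (ii), replace the second run by the constant $z^\circ$. For $\mathsf g\in\partial_xF_i(z)$, strong convexity gives
$$\langle\mathsf g,x-x^\circ\rangle\ge D_{F_i}(z,z^\circ)+\big[F_i(x,y^\circ)-F_i(x^\circ,y^\circ)\big]+\tfrac m2r^2.$$
For $(\mu,\nu)\in K(\Xi)$, the point $x^\circ$ minimizes $\sum_i\mu_iF_i(\cdot,y^\circ)$. So the $\mu$-weighted sum of the square brackets is at least $\frac m2(\mu\cdot\mathbf 1)r^2$. The argument for $y$ is symmetric. Hence (5) holds again, and Step 2 applies. $\square$

### C. Proof of Theorem 4.2

*Step 1: Two modes suffice.* Write $K=K(\mathcal F)$. Some point of $Z(K)$ has $u,v>0$ and $\kappa^2uv>pq$. For a suitable $c>0$, the linear map
$$(p,q,u,v)\mapsto(\kappa cu-p,\ \kappa v/c-q)$$
sends that point into the open positive quadrant.

The image of $Z(K)$ is a compact convex planar set, so it also has a boundary point in that quadrant. Such a point is a convex combination of two extreme points. Hence there are $w^0,w^1\in K$, $b^0,b^1\in\mathcal B_1$ and $\tau\in(0,1)$ such that
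$$(p,q,u,v):=(1-\tau)\pi(w^0,b^0)+\tau\pi(w^1,b^1)\tag{6}$$
satisfies $u,v>0$ and $\kappa^2uv>pq$. Put
$$\bar u=u/p,\qquad\bar v=v/q,\qquad L_0=(\bar u\bar v)^{-1/2}<\kappa.$$

Suppose first that $K$ is not a single point. By nondegeneracy and the symmetry between the subnetworks, we may assume that the direction of $\mu$ varies on $K$. The set $K$ is convex and the inequalities above are strict. A small perturbation therefore makes $\mu^0$ and $\mu^1$ linearly independent. A second one makes $w^0,w^1$ the mean weights of blocks $\omega^0,\omega^1$.

In either pattern, the first block of a vector in $\mathcal B$ is arbitrary. Choose $\mathbf a\in\mathcal B$ with $\mu^0\cdot\mathbf a=0$ and $\mu^1\cdot\mathbf a=\mu^1\cdot\mathbf 1$. Write $p_e=\mu^e\cdot\mathbf 1$ for $e=0,1$.

The construction has four further parameters $\vartheta,P,\theta,\rho$, which are fixed in that order.

*Step 2: A clock.* For $0<P\le1$, let $\sigma(t)$ be $P$-periodic, equal to $0$ on $[0,(1-\tau)P)$ and to $1$ on $[(1-\tau)P,P)$. Consider
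$$\dot\xi_1=p_\sigma(\sigma-\xi_1),\qquad\dot\xi_2=2p_\sigma(\sigma-\xi_2).\tag{7}$$
This system leaves $[0,1]^2$ invariant and contracts distances at rate at least $\min(p_0,p_1)$. It has a unique periodic solution $\xi^\circ$, which lies in $(0,1)^2$.

While $\sigma=0$, this solution moves monotonically along a parabola $\xi_2=c_0\xi_1^2$. While $\sigma=1$, it returns along a parabola $\xi_2=1-c_1(1-\xi_1)^2$. Here $c_0,c_1>0$, so the two arcs meet only at their endpoints.

Consequently there is a smooth function $\theta:\mathbb R^2\to[0,1]$ such that $\theta(\xi^\circ(t))=\sigma(t)$, except on a set of length at most $P^2$ in each period. Put
$$b(\xi)=(1-\theta(\xi))b^0+\theta(\xi)b^1\in\mathcal B_1.$$

*Step 3: The game.* Let $x=(\xi,x^f)$, and take
$$X=[0,1]^2\times\rho\sqrt{\bar u}\,\mathbb B,\qquad Y=\rho\sqrt{\bar v}\,\mathbb B.$$
Define $r=\Lambda_1x=x^f/(\rho\sqrt{\bar u})$ and $s=\Lambda_2y=y/(\rho\sqrt{\bar v})$. Set
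$$E_1=\Big\langle r,\ s+\tfrac\vartheta pV(s)\Big\rangle,\qquad E_2=\Big\langle s,\ r+\tfrac\vartheta qV(r)\Big\rangle,$$
$$J_0=\frac{\bar u\bar v(E_2-E_1)}{\bar u+\bar v},\qquad J_1=\frac{\bar uE_1+\bar vE_2}{\bar u+\bar v}.$$
These satisfy
$$J_0-\bar uJ_1=-\bar uE_1,\qquad J_0+\bar vJ_1=\bar vE_2.\tag{8}$$
The vector of local objectives is
$$\mathbf F=\Big(\tfrac12\xi_1^2+\xi_2^2+\tfrac12|x^f|^2-\tfrac12|y|^2+\rho^2J_0\Big)\mathbf 1-(\xi_1+2\xi_2)\mathbf a-\rho^2J_1\,b(\xi).$$
It takes values in $\mathcal B$, so the game has the required pattern.

We check the coupling ratio. At $\vartheta=0$ we have $J_0=0$ and $\rho^2J_1=L_0\langle x^f,y\rangle$. With $b(\xi)$ frozen, each objective then belongs to $\mathcal C(1,L_0)$. The terms containing $\vartheta$ change the Hessians by $O(\vartheta)$, uniformly in $\rho$. For $\rho\le1$, differentiating $b(\xi)$ changes them by $O(\rho\|\theta\|_{C^2})$. Since $L_0<\kappa$, the ratio is at most $\kappa$ when $\vartheta$ is small and $\rho$ is small relative to $\theta$.

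The target dynamics are
$$\dot r=p(s-r)+\vartheta V(s),\qquad\dot s=q(r-s)+\vartheta V(r).\tag{9}$$
Because $V$ points strictly inward, the maps $\mathrm{id}+\vartheta V/p$ and $\mathrm{id}+\vartheta V/q$ send $\mathbb B$ into itself for small $\vartheta$. Hence (9) leaves $\mathbb B\times\mathbb B$ invariant. For small $\vartheta$, the difference $|r-s|$ also decays at rate at least $(p+q)/2$. On the diagonal $r=s$, the flow is $\Psi_{\vartheta t}$.

Fix such a $\vartheta$ and put $T'=\max(T/\vartheta,2)$.

*Step 4: The algorithm follows the clock.* Build the network block by block. Whenever a new block is to begin at step $k$, play $\omega^{\sigma(t_k)}$. Let $\sigma_k$ be the index of the block in use at step $k$.

From now on, $C$ and $O(\cdot)$ do not depend on $P,\theta,\rho$. The symbol $o(1)$ denotes a quantity that, for the fixed game, tends to zero as $l\to\infty$. For runs starting in agreement with $\xi=\xi^\circ(0)$ and $r=s$, each such quantity is also uniformly small over all $l\ge0$ when $\gamma_0$ is small.

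On a window $0\le t_k-t_l\le T'$, the signal $\sigma$ has a bounded number of jumps. Each jump is implemented after a bounded number of steps. Lemma 5.1(i) therefore gives
$$\sum_{\substack{l\le k'<k\\ \sigma_{k'}=e}}\gamma_{k'}w(k')=w^e\,\big|\{t\in[t_l,t_k]:\sigma(t)=e\}\big|+o(1),\qquad e=0,1.\tag{10}$$

The projection onto $X$ acts separately on $\xi$ and $x^f$. By Lemma 5.2, the averaged velocity of the $\xi$-recursion is
$$\operatorname{diag}(1,2)\big((\mu(k)\cdot\mathbf a)\mathbf 1-(\mu(k)\cdot\mathbf 1)\bar\xi(k)\big)+O(\rho^2\|\theta\|_{C^1})+o(1).$$
By (10) and Lemma 5.4, on each window $\bar\xi$ stays within $C\rho\|\theta\|_{C^1}^{1/2}+o(1)$ of the solution of (7) with the same starting point.

System (7) is contractive. Splitting time into windows of lengths between $1$ and $2$ and summing a geometric series gives
$$|\bar\xi(k)-\xi^\circ(t_k)|\le C\rho\|\theta\|_{C^1}^{1/2}+o(1),\qquad k\ge l.$$
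Choose $\rho$ so small that $\rho\|\theta\|_{C^1}^{3/2}\le P$. The definition of $\theta$ then implies, on each window,
$$\sum_{k'=l}^{k-1}\gamma_{k'}\big|\theta(\bar\xi(k'))-\sigma_{k'}\big|=O(P)+o(1).$$
Put $c(k)=\pi\big(w(k),b(\bar\xi(k))\big)$. Combining the last estimate with (10) and (6) gives
$$\sum_{k'=l}^{k-1}\gamma_{k'}c(k')=(t_k-t_l)(p,q,u,v)+O(P)+o(1).\tag{11}$$

*Step 5: The algorithm follows $V$.* In the variables $r$ and $s$, algorithm (2) is a pair of projected recursions on $\mathbb B$. Their velocities are bounded independently of $P,\theta,\rho$. Up to $o(1)$, their averaged velocities are
$$-c_1(k)\Big(r+\frac{\nabla_rJ_0}{\bar u}\Big)+c_3(k)\frac{\nabla_rJ_1}{\bar u},\qquad
c_2(k)\Big(-s+\frac{\nabla_sJ_0}{\bar v}\Big)+c_4(k)\frac{\nabla_sJ_1}{\bar v},$$
evaluated at the averages $(\bar r(k),\bar s(k))$. When $c(k)$ is replaced by $(p,q,u,v)$, identity (8) turns these expressions into (9).

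By (11) and Lemma 5.4, on each window $(\bar r,\bar s)$ stays within $C\sqrt P+o(1)$ of the solution of (9) with the same starting point. System (9) contracts $r-s$, so the geometric-series argument of Step 4 gives
$$|\bar r(l)-\bar s(l)|\le C\sqrt P+o(1).$$
By Gronwall's inequality and Lemma 5.2, that solution stays within $C\sqrt P+o(1)$ of the diagonal solution started at $\Lambda_1x_1(l)$.

Choose $P$ so that the resulting bound $C\sqrt P$ is less than $\varepsilon/2$. This proves (3). Starting in agreement with $\xi=\xi^\circ(0)$ and $r=s=\zeta$ proves (i).

Finally, suppose $K$ is a single point $w$. Then (6) equals $\pi(w,b)$ for one $b\in\mathcal B_1$. Omit the clock, use this constant $b$, take $\rho=1$, and repeat any block. By Lemma 5.1(i), equation (11) holds without the term $O(P)$. Step 5 therefore applies to every $T$ and $\varepsilon$ with the same game. If $V(0)=0$, all local gradients vanish at the origin. This proves (ii). $\square$

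### D. Proof of Theorem 4.3

If $\kappa d(\mathcal F)<1$, stability follows from Theorem 4.1 and Lemma 5.1(ii).

Suppose $\kappa d(\mathcal F)>1$. Take $n=1$, $V(\zeta)=\zeta-4\zeta^3$ and $T=1$. For $t\in[\frac12,1]$, the maps $\Psi_t$ send $I=[\frac14,\frac34]$ into a fixed compact subset of its interior. Apply Theorem 4.2 with $\varepsilon$ smaller than this margin.

Multiplying all objectives by a positive constant preserves the coupling ratio and is equivalent to rescaling $\{\gamma_k\}$. We may therefore assume $\gamma_0\le\min(\gamma_*,1/(2\vartheta))$. Choose times $0=l_0<l_1<\cdots$ with $\vartheta(t_{l_{a+1}}-t_{l_a})\in[\frac12,1]$.

By Theorem 4.2(i) and induction, the run from $\zeta=\frac12$ has $\Lambda_1x_1(l_a)\in I$ for every $a$. Likewise, the run from $\zeta=-\frac12$ has $\Lambda_1x_1(l_a)\in-I$. The network is therefore not stable. If $K(\mathcal F)$ is a single point, the origin is a common saddle point and neither run converges to it. $\square$

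### E. Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4:* After normalization $p=q=1$, so we regard $Z=Z(K(\mathcal F))$ as a set of pairs $(u,v)$. Linear programming duality gives
$$N_c(w)=\tfrac12\max_{b\in\mathcal B_1}\big(c\,\mu\cdot b-c^{-1}\nu\cdot b\big).$$
Since $\sqrt{uv}\le(cu+v/c)/2$, we have $d\le\max_wN_c(w)$ for every $c>0$.

Conversely, let $d'>d$. Strictly separate $Z$ from the closed convex set $\{u,v>0:\ uv\ge d'^2\}$. This gives $c_1,c_2\ge0$ with
$$\max_Z(c_1u+c_2v)<2d'\sqrt{c_1c_2}.$$
Since $0\in Z$, both coefficients are positive. Taking $c=\sqrt{c_1/c_2}$ proves the formula for $d$.

The inequality $d_{\rm per}\le d$ is immediate. For the other one, fix $w$ and choose $(u,v)\in Z(\{w\})$ with $u+v=2N_1(w)$. This convex set also contains $\pm(1,-1)$, and $|u-v|\le2$. Mix $(u,v)$ with one of these two points to reach the diagonal. The weight on $(u,v)$ is $2/(2+|u-v|)\ge\frac12$, so $d(\{w\})\ge N_1(w)/2$. Thus
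$$d\le\sup_\omega N_1(w_\omega)\le2d_{\rm per}.$$

To show sharpness, we use one-letter words whose matrices have identical rows. Then $\phi^\ell(k)$ is the row of $A_\ell(k)$.

*Paired pattern.* Let $0<s_2<s_1<1$. In the first letter, the two subnetworks have rows $(s_1,1-s_1)$ and $(s_2,1-s_2)$. In the second, these are exchanged.

Take both blocks of $b$ equal to $(1,-1)$ in the first letter and to $(-1,1)$ in the second. This gives the points $(2s_1-1,1-2s_2)$ and $(1-2s_2,2s_1-1)$. Their midpoint shows that $d\ge s_1-s_2$, and $c=1$ shows equality.

A periodic mean has rows $(s,1-s)$ and $(s',1-s')$, with $s,s'\in[s_2,s_1]$ and $s+s'=s_1+s_2$. Taking $c^2=s'/s$ gives
$$d_{\rm per}\le\frac{s_1-s_2}{2\sqrt{s_1s_2}}.\tag{12}$$
Hence $d/d_{\rm per}\to2$ as $s_1,s_2\to1$.

*General pattern.* Let $n_1=n_2=n\ge3$ and $0<\epsilon<1/(n-1)$. Give $\Xi_2$ uniform rows. Give $\Xi_1$ the rows $(1-t)\mathbf 1/n+t(1,0,\dots,0)$ with $t=\pm\epsilon$.

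Periodic means have the same form with $|t|\le\epsilon$. Taking $c^2=1/(1-t)$ and $\theta=1/c$ gives $d_{\rm per}\le\epsilon/(2\sqrt{1-\epsilon})$.

In the letter with $t=\pm\epsilon$, take both blocks of $b$ equal to $\pm(1,-1,\dots,-1)$. Then $u+v=2\epsilon(1-1/n)$ and $v=\pm(1-2/n)$. A convex combination of these two points lies on the diagonal, so $d\ge\epsilon(1-1/n)$. Hence $d/d_{\rm per}\to2$ as $n\to\infty$. $\square$

*Proof of Theorem 4.5:* On $K(\Xi)$, all the numbers $n_1\mu_i$ and $n_2\nu_j$ lie in $[1-\epsilon,1+\epsilon]$. Let $t$ be the common mean of the two blocks of $b\in\mathcal B_1$. Then $\pi(w,b)$ satisfies
$$\begin{aligned}
p+u&\le(1+\epsilon)(1+t), & p-u&\ge(1-\epsilon)(1-t),\\
q+v&\le(1+\epsilon)(1-t), & q-v&\ge(1-\epsilon)(1+t).
\end{aligned}$$
These inequalities are linear in $(p,q,u,v,t)$, so they persist under convex combinations.

If $u,v\ge0$, they force $|t|<1$. With $\bar u=u/p$ and $\bar v=v/q$, they give $\bar u,\bar v<1$ and
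$$\frac{1+\bar u}{1-\bar u}\cdot\frac{1+\bar v}{1-\bar v}\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.$$
The function $\log\frac{1+x}{1-x}$ is increasing and convex on $[0,1)$. Therefore $\sqrt{\bar u\bar v}\le(\bar u+\bar v)/2\le\epsilon$.

For equality, use uniform $2\times2$ matrices with $h^1=2(1+\epsilon,1-\epsilon)$ and $h^2=2(1-\epsilon,1+\epsilon)$. Taking both blocks of $b$ equal to $(1,-1)$ gives $(p,q,u,v)=(1,1,\epsilon,\epsilon)$. The last assertion follows from Theorems 4.1 and 4.3. $\square$

## VI. Numerical Examples

We evaluate the threshold for three networks with homogeneous stepsizes and normalized weights.

**Example 6.1.** The periodic network of [1, Example 6.2] has mean weights $\mu\approx(0.5336,0.2467,0.2197)$ and $\nu=(8/9,1/9)$. In the general pattern, let $t$ be the common mean of the blocks of $b$. For $|t|\le1/3$, the largest values of $u$ and $v$ are
$$u\approx0.314+0.740\,t,\qquad v=\tfrac19\min(7-2t,\ 7-16t).$$
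The product is largest near $t=0.007$. This gives $d\approx0.494$ and $\kappa^*\approx2.02$.

**Example 6.2.** Let each subnetwork be a fixed undirected star with $n\ge3$ nodes, in which every node averages equally over itself and its neighbors. The center has weight $n/(3n-2)$ and each leaf has weight $2/(3n-2)$.

In the general pattern, $c=1$ gives $d\le(n-2)/(3n-2)$. Equality is attained when the first block of $b$ is $(1,-\frac1{n-1},\dots,-\frac1{n-1})$ and the second is its negative. Thus $\kappa^*=(3n-2)/(n-2)$, which decreases to $3$. If instead $f_i=g_i$ with the two centers paired, then $\kappa^*=\infty$.

**Example 6.3.** Take the paired library in the proof of Theorem 4.4, with $s_1=0.9$ and $s_2=0.8$. Then $\kappa^*=10$, whereas (12) shows that periodic switching is safe for $\kappa\le16.9$.

For $\kappa=12$, every game therefore converges on every periodic network generated by this library. Yet some game of that ratio, under aperiodic switching between the same two letters, follows the Lorenz flow on a trapping ball to any prescribed accuracy in the sense of (3).

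## VII. Conclusions

The stability threshold of the subnetwork subgradient algorithm is the reciprocal of an explicit imbalance index. Below the threshold, initial conditions are forgotten under arbitrary switching. Above it, the algorithm can reproduce any smooth inward-pointing flow on a ball. The simulation is asymptotically exact on fixed and periodic networks, and holds to any prescribed accuracy for other nondegenerate libraries.

Three cases are not settled here. We do not treat $\kappa d=1$. For degenerate libraries we prove only sufficiency. For games with a common saddle point we prove sharpness only when $K(\mathcal F)$ is a single point, so other libraries may have a larger threshold on that smaller class.
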